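\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\PAY}{\mathrm{PAY}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Bounding the Impact of Incomplete Information on Convex Pricing Games in Parallel Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parallel relay networks in which relays with random convex costs post convex charging functions to a source with bounded marginal utility. Each relay knows its own cost. The joint distribution of the costs, and whatever else the relays know, are arbitrary. We bound the expected social cost of every Bayesian Nash equilibrium by an explicit functional of the cost distribution, with a constant that is optimal to within a factor $\sqrt2$. For a source with a constant value per unit of traffic, this determines how much competition compensates for incomplete information. With four independent copies of the set of relays, every equilibrium costs no more in expectation than the complete information optimum of the original network. With three copies it costs at most $1.28$ times that optimum, while with two copies the ratio is unbounded. For the same source, we also bound the rate at which equilibria become efficient, without added relays, when the relays are small and have independent concave marginal costs.
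\end{abstract}

\section{Introduction}

A selfish relay carries another node's traffic only if it is paid to do so. The simplest way to arrange the payment is to let the relays post charges and let the source route at least expense. This needs neither a central authority nor outside funds. The basic question is how costly the resulting routing is when the relays cannot observe one another's channels.

In \cite{XiYeh}, Xi and Yeh analyze this game with complete information. They show that efficient equilibria exist, but that unrestricted charging functions also support inefficient ones in which a single relay carries everything. In \cite{XiaoYeh}, Xiao and Yeh make the relay costs private. Since equilibria with nonlinear charges are hard to characterize, they restrict the relays to linear charges. For $n$ relays with independent and identically distributed scalar types, the best relay then carries all the traffic, and for concave marginal costs the price of anarchy is at most $n$, which is tight. Their analysis gives no efficiency bound for nonlinear charges, for asymmetric or correlated channels, or for relays that know something about their competitors.

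With convex charges, the game is a pay-as-bid procurement auction of a divisible good. Such auctions are generally inefficient \cite{ACPRW}. When the bidders are buyers, a constant fraction of the optimal welfare is guaranteed \cite{ST,KMST}, but this does not translate into a bound on the ratio of costs. Indeed, Palazzotto and Cristi \cite{PC} show that the price of anarchy of first-price procurement is unbounded, even for one item and independent costs. If costs and bids are confined to $[\underline c,\overline c]$, it equals $1+(\overline c/\underline c-1)/e^2$. In \cite{GNR}, the authors bound the price of anarchy of other allocation rules for a divisible good. Efficiency in the large market limit is established for independent private values in \cite{Swinkels,HSV}.

The work closest to ours in method is that of Bergemann, Brooks and Morris, who bound prices over all information structures in single-unit auctions \cite{BBM17} and in Bertrand competition \cite{BBM21}. In \cite{BBM21}, firms with zero cost sell one unit of value $1$, and a firm has no rival with total probability $\mu$. The largest expected price is then $\sqrt{\mu(2-\mu)}$. We borrow from them the deviation that cuts all high prices to a common level (see also \cite{FLN,SqrtCE}), and our lower bounds extend their construction. We also adapt the randomized deviation of \cite{ST}.

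In this work, we bound the social cost of the convex pricing game for arbitrary convex costs and arbitrary priors. We assume only that each relay knows its own cost and that the source has bounded marginal utility. Let $\psi(c)$ be the expected amount by which the relays, working at marginal cost at most $c$, fall short of covering the source's demand \emph{twice}, where no relay is counted for more than the whole demand. Theorem~\ref{thm:main} shows that, for a unit source rate, every equilibrium has expected social cost at most
\[
\frac2e\int\sqrt{\psi(c)}\,dc .
\]

We then take a source with a constant value per unit of traffic, and replace the set of relays by $K$ independent copies of it. We compare the equilibria of the enlarged network with the optimum that a fully informed planner achieves in the original one. Comparisons of this kind are used for auction revenue in \cite{BK,HR}, for selfish routing in \cite{RT}, and for truthful scheduling in \cite{Mualem}. Theorems~\ref{thm:copies} and~\ref{thm:lower} give the following worst-case ratios of expected costs, over all network sizes, priors, information structures and equilibria.
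\begin{center}
\begin{tabular}{c|ccc}
copies & $K\le2$ & $K=3$ & $K\ge4$\\ \hline
worst ratio & $\infty$ & in $[1,\,1.28]$ & $1$
\end{tabular}
\end{center}
Thus three copies are necessary and sufficient for a bounded ratio. With linear or with unrestricted charges, no number of copies gives a bound independent of $n$.

Finally, Theorem~\ref{thm:large} treats the same source without adding relays, when the relays are small and have independent concave marginal costs. For quadratic costs with independent types in a fixed positive interval, the price of anarchy is $1+O(n^{-1/3})$ under every information structure. The linear pricing equilibrium of \cite{XiaoYeh} loses a factor of order $n$ for such costs.

\section{Network Model}

\subsection{Traffic Allocation and Cost Functions}

A source reaches its destination through $n$ parallel relays. We normalize its rate to $1$. An allocation is a vector $(r_0,\dots,r_n)\ge0$ with sum $1$, where $r_i$ is routed through relay $i$ and $r_0$ is withheld. Relay $i$ has cost $C_i(r)=\int_0^r c_i$, where the marginal cost $c_i:(0,1]\to[0,\infty]$ is nondecreasing. This includes the transmission power and M/M/1 delay costs of \cite{XiaoYeh}. The functions $c_1,\dots,c_n$ are random, with an arbitrary joint distribution.

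As in \cite{XiaoYeh}, withheld traffic is placed on an overflow link, indexed by $0$. Its cost $C_0(r)=\int_0^r c_0$ is the source's loss of utility. We assume that $c_0$ is deterministic and nondecreasing, with $0\le c_0\le v<\infty$. We call the source \emph{flat} if $c_0\equiv v$.

A flat source also covers the inelastic case with bounded prices. For $n\ge2$, an equilibrium of the inelastic game whose prices are bounded is an equilibrium for a flat source with any larger $v$. Some bound is needed, since otherwise arbitrarily high prices can sustain themselves \cite{BM,PC}.

\subsection{Socially Optimal Allocation}

Write $|\cdot|$ for Lebesgue measure and $x_+=\max(x,0)$. Sums over $i$ run over $1,\dots,n$. Let
\[
Y_j(c)=|\{r:c_j(r)\le c\}|,\qquad D(c)=1-Y_0(c).
\]
Thus $Y_i(c)$ is what relay $i$ can carry at marginal cost at most $c$, and $D(c)$ is the source's demand. For a flat source, $D=1$ on $[0,v)$. An optimal allocation uses the cheapest units first, so its expected cost is
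\begin{equation}\label{eq:opt}
\OPT=\int_0^v\E\Big(D(c)-\sum_iY_i(c)\Big)_+dc .
\end{equation}
Our bounds involve the shortfall from twice the demand,
\[
S(c)=\Big(2D(c)-\sum_i\min\{Y_i(c),D(c)\}\Big)_+ ,
\]
and its mean $\psi(c)=\E S(c)\in[0,2]$. The function $\psi$ depends only on the distribution of the costs.

\subsection{Game Structure}

Each relay $i$ observes a signal $\tau_i$ that determines $c_i$. The joint distribution of the signals, called the \emph{information structure}, is otherwise arbitrary. The relays then simultaneously post convex charging functions $B_i(r)=\int_0^rb_i$, where $b_i:(0,1]\to[0,\infty]$ is nondecreasing and depends measurably on $\tau_i$. We call $b_i(r)$ the price of unit $r$, and set $b_0=c_0$.

The source chooses an allocation that minimizes its expense $C_0(r_0)+\sum_iB_i(r_i)$. Ties are broken by any measurable rule, which may be random and may depend on the signals. The expected profit of relay $i$ is $U_i=\E[B_i(r_i)-C_i(r_i)]$.

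\begin{definition}
A Bayesian Nash equilibrium is a profile of maps $\tau_i\mapsto b_i$ such that no relay can increase $U_i$ by changing its own map.
\end{definition}

Signals may include private or shared randomness, so mixed and correlated equilibria are covered. Our upper bounds hold for every equilibrium under every tie-breaking rule. We do not study existence in general; see \cite{SZ} for the role of tie-breaking in that question.

Let $\PAY$ be the source's expected expense, including its loss of utility. The expected social cost is
\begin{equation}\label{eq:sc}
\SC=\E\Big[C_0(r_0)+\sum_iC_i(r_i)\Big]=\PAY-\sum_iU_i .
\end{equation}
In equilibrium $U_i\ge0$ and $\PAY\le v$, so all terms are finite.

Let $X_j(p)=|\{r:b_j(r)\le p\}|$ for $j=0,\dots,n$. If the source buys a positive amount at prices above $p$, then it buys everything offered at prices up to $p$. The amount bought above $p$, overflow included, is therefore
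\[
R(p)=\Big(D(p)-\sum_iX_i(p)\Big)_+ .
\]
Put $h(p)=\E R(p)$. Then $h$ is nonincreasing, $0\le h\le1$, and $\PAY=\int_0^vh$.

\section{Games with Arbitrary Information}

Fix an equilibrium. By \eqref{eq:sc}, we need an upper bound on the expense and a lower bound on the profits.

\subsection{Equilibrium Conditions}

We say that unit $r\in(0,1]$ of relay $i$ is \emph{safe at price $p$} if
\[
r+\sum_{0\le j\le n,\ j\ne i}X_j(q)\le1\quad\text{for all }q<p .
\]
This forces $p\le v$, since $X_0(v)=1$. Every unit $r<r_i$ is safe at its own price. Indeed, for $q<b_i(r)$ the source buys a positive amount above $q$, so $r_j\ge X_j(q)$ for all $j$.

\begin{lemma}\label{lem:dev}
Let $\beta:(0,1]\to[0,\infty]$ be nondecreasing and determined by $\tau_i$. Then
\[
U_i\ge\E\int_{\{r\text{ safe at }\beta(r)\}}(\beta(r)-c_i(r))_+\,dr .
\]
Moreover, almost surely $b_i\ge c_i$ almost everywhere on $(0,r_i)$.
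\end{lemma}

\begin{proof}
Let relay $i$ deviate to the nondecreasing price function $\max\{c_i,(1-\epsilon)\beta\}$. No unit is then sold at a loss. Suppose that $r$ is safe at $\beta(r)$ and that $q=(1-\epsilon)\beta(r)>c_i(r)$. Then $q<\beta(r)$. If the relay received less than $r$, the other links would carry more than $\sum_{j\ne i}X_j(q)$. The source would be buying above $q$ while leaving units of relay $i$ priced at most $q$, which is impossible. So the deviation earns at least the integral of $((1-\epsilon)\beta-c_i)_+$ over the safe units. Now let $\epsilon\downarrow0$.

Taking $\beta=b_i$ gives $\E\int_0^{r_i}(b_i-c_i)\ge\E\int_0^{r_i}(b_i-c_i)_+$, which proves the second claim.
\end{proof}

A relay may already have offered its cheap units at low prices. Only its remaining cheap units compete for the residual traffic $R(p)$. For $c\le p$, we measure this competition by
\[
m(p,c)=\sum_i\min\big\{R(p),\,(Y_i(c)-X_i(p))_+\big\}.
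\]
The next lemma bounds it from below, however the earlier offers are divided among the relays.

\begin{lemma}\label{lem:count}
Let $0\le c\le p<v$.

(a) $m(p,c)\ge2R(p)-S(c)$.

(b) Suppose that the source is flat, $0<\delta\le1$, and $\sum_i\min\{Y_i(c),\delta\}\ge1+\delta$. Then $m(p,c)\ge(1+\delta)R(p)$.
\end{lemma}

\begin{proof}
Write $R=R(p)$, $D=D(c)$ and $x_i=X_i(p)$. We may assume $R>0$. Then $\sum_ix_i=D(p)-R\le D-R$, and in particular $R\le D$. Let $y_i=\min\{Y_i(c),D\}$ in case (a), and $y_i=\min\{Y_i(c),\delta\}$ in case (b). Put $y=\sum_iy_i$ and
\[
m'=\sum_i\min\{R,(y_i-x_i)_+\}\le m(p,c).
\]
If at least two terms of $m'$ equal $R$, then $m'\ge2R$, which suffices in both cases.

If only term $k$ equals $R$, the other terms sum to at least $y-y_k-(D-R)$. Hence $m'\ge2R+y-y_k-D$. This is at least $2R-(2D-y)$ in case (a), and at least $2R$ in case (b).

If no term equals $R$, then $m'\ge R+y-D$. Since $R\le D$, this is at least $2R-(2D-y)$ in case (a), and at least $R+\delta\ge(1+\delta)R$ in case (b).
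\end{proof}

A relay declines to cut its prices to $p$ only if it would lose enough revenue above $p$. This yields the following inequality.

\begin{lemma}\label{lem:cut}
For $0\le p<v$,
\[
\int_p^vh(t)\,dt\ge\int_0^p\E\big(m(p,c)-R(p)\big)_+dc .
\]
\end{lemma}

\begin{proof}
Write $R=R(p)$, $x_i=X_i(p)$ and $z_i=(r_i-x_i)_+$. Then $z_i$ is the amount that relay $i$ sells above $p$, so $\sum_iz_i\le R$.

Apply Lemma~\ref{lem:dev} with $\beta=\min\{b_i,p\}$. The units below $\min\{r_i,x_i\}$ keep their prices and are safe. The units in $(x_i,x_i+R]$ have $\beta=p$. They are safe because $R+\sum_{j=0}^nX_j(p)=1$ when $R>0$. Cancelling the equilibrium profit on the first group, we obtain
\begin{equation}\label{eq:cut}
\E\int_{x_i}^{x_i+z_i}(b_i-c_i)\ge\E\int_{x_i}^{x_i+R}(p-c_i)_+ .
\end{equation}
On the left we use $b_i-c_i\le(b_i-p)+(p-c_i)_+$. Since $R(t)$ is the total amount bought above $t$,
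\[
\sum_i\int_{x_i}^{x_i+z_i}(b_i-p)\le\int_p^vR(t)\,dt .
\]
For $0\le z\le R$, Fubini's theorem gives
\[
\int_{x_i}^{x_i+z}(p-c_i)_+=\int_0^p\min\{z,(Y_i(c)-x_i)_+\}\,dc .
\]
For $z=R$, the integrands on the right sum over $i$ to $m(p,c)$. For $z=z_i$, they sum to at most $\min\{m(p,c),R\}$. Summing \eqref{eq:cut} over $i$ and using $m-\min\{m,R\}=(m-R)_+$ completes the proof.
\end{proof}

We next bound the profits. From now on, $\sigma=e^{-2}$.

\begin{lemma}\label{lem:profit}
For $0\le p_0\le v$,
\[
\sum_iU_i\ge\int_{\sigma p_0}^{p_0}h(p)\,dp-\frac{1-\sigma}2\int_0^{p_0}\psi(c)\,dc .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dev} with $\beta=(1-t)c_i+tp_0$, and average over $t\in(\sigma,1)$ with the probability density $1/(2t)$. A unit of cost $c<p_0$ has price $p=c+t(p_0-c)$. When safe, it contributes
\[
t(p_0-c)\,\frac{dt}{2t}=\frac{dp}2 .
\]
Apart from endpoints, this unit uses the price $p\in(\sigma p_0,p_0)$ exactly when $c\le\gamma(p)$, where
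\[
\gamma(p)=\frac{p-\sigma p_0}{1-\sigma}\le p .
\]
Every unit $r\le R(p)$ is safe at $p$. Hence
\[
U_i\ge\frac12\,\E\int_{\sigma p_0}^{p_0}\min\{R(p),Y_i(\gamma(p))\}\,dp .
\]
The integrands sum to at least $m(p,\gamma(p))$, which is at least $2R(p)-S(\gamma(p))$ by Lemma~\ref{lem:count}(a). The substitution $c=\gamma(p)$ in the last term gives the claim.
\end{proof}

\subsection{Efficiency Analysis}

The following lemma solves the inequality of Lemma~\ref{lem:cut}, starting from the highest prices. For $0<s\le1$, let
\[
Q(s)=|\{p\in[0,v]:h(p)>s\}|
\]
and $A(s)=\int_0^v\min\{h(p),s\}\,dp$. Then $A(1)=\PAY$, and
\begin{equation}\label{eq:A}
A(s)=\int_0^sQ(t)\,dt=sQ(s)+\int_{Q(s)}^vh(p)\,dp .
\end{equation}

\begin{lemma}\label{lem:ode}
Let $\delta>0$, and let $\phi\ge0$ be measurable. Suppose that
\begin{equation}\label{eq:hyp}
\int_p^vh\ge\delta\int_0^p(h(p)-\phi(c))_+\,dc\quad\text{for }0\le p<v .
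\end{equation}
Put $\alpha=1/(1+\delta)$ and $\phi_s=\min\{\phi,s\}$. Then, for $0<s\le1$,
\[
A(s)\le\int_0^v\big[(1+\delta)s^\alpha\phi_s(c)^{1-\alpha}-\delta\phi_s(c)\big]dc .
\]
\end{lemma}

\begin{proof}
Let $H(t)=\int_0^v\min\{\phi(c),t\}\,dc$. If $p<Q(t)$, then $h(p)>t$, and \eqref{eq:hyp} gives $\int_p^vh\ge\delta(tp-H(t))$. Letting $p\uparrow Q(t)$ and using \eqref{eq:A}, we get
\[
(1+\delta)\,tQ(t)\le A(t)+\delta H(t).
\]
This also holds when $Q(t)=0$. The function $A$ is Lipschitz with $A'=Q$ almost everywhere, so
\[
(t^{-\alpha}A(t))'\le(1-\alpha)t^{-1-\alpha}H(t)
\]
almost everywhere. Since $A(t)\le vt$, we have $t^{-\alpha}A(t)\to0$ as $t\downarrow0$. Now integrate over $(0,s)$, using for $x=\phi_s(c)$ the identity
\[
(1-\alpha)\int_0^s\frac{\min\{x,t\}}{t^{1+\alpha}}\,dt=(1+\delta)x^{1-\alpha}-\delta xs^{-\alpha}.\qedhere
\]
\end{proof}

Define
\[
g(x)=\frac{1-\sigma}2\,x+
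\begin{cases}
2\sqrt{\sigma x}-x,&0\le x\le\sigma,\\
\sigma,&\sigma\le x\le2 .
\end{cases}
\]

\begin{theorem}\label{thm:main}
In the convex pricing game of Section~II, for every cost distribution and information structure, every Bayesian Nash equilibrium satisfies
\begin{align}
\PAY&\le2\int_0^v\sqrt{\psi(c)}\,dc,\label{eq:paybound}\\
\SC&\le\int_0^vg(\psi(c))\,dc\le\frac2e\int_0^v\sqrt{\psi(c)}\,dc .\label{eq:scbound}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count}(a) and Jensen's inequality,
\[
\E(m(p,c)-R(p))_+\ge(h(p)-\psi(c))_+ .
\]
So Lemma~\ref{lem:cut} gives \eqref{eq:hyp} with $\delta=1$ and $\phi=\psi$. Lemma~\ref{lem:ode} with $s=1$ then gives \eqref{eq:paybound}.

Next, take $p_0=Q(\sigma)$ in Lemma~\ref{lem:profit}. By \eqref{eq:sc}, \eqref{eq:A} and $h\le1$,
\begin{align*}
\SC&\le\sigma p_0+\int_{p_0}^vh+\frac{1-\sigma}2\int_0^v\psi\\
&=A(\sigma)+\frac{1-\sigma}2\int_0^v\psi .
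\end{align*}
Lemma~\ref{lem:ode} with $s=\sigma$ gives the first inequality in \eqref{eq:scbound}.

It remains to check that $g(x)\le(2/e)\sqrt x$. On $[0,\sigma]$ this follows from $\sqrt\sigma=1/e$. On $[\sigma,2]$ it follows from the concavity of the square root, since $g$ is affine there and $g(2)=1<2\sqrt2/e$.
\end{proof}

\section{Games with Replicated Relays}

In this section the source is flat. The \emph{$K$-fold network} has the same source and $K$ groups of $n$ relays. The cost vectors of the groups are independent, and each is distributed as $(c_1,\dots,c_n)$. Costs within a group may be correlated and asymmetric. All $Kn$ relays are separate players, and their signals may be correlated across groups. We write $\OPT_1$ for the optimal expected cost of the original network.

\subsection{Efficiency Analysis}

\begin{theorem}\label{thm:copies}
Let the source be flat. For every cost distribution and information structure, every Bayesian Nash equilibrium of the convex pricing game on the $K$-fold network satisfies
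\begin{align*}
\SC&\le\OPT_1&&\text{if }K\ge4,\\
\SC&\le\tfrac{2\sqrt3}e\,\OPT_1\le1.28\,\OPT_1&&\text{if }K=3,\\
\PAY&\le2\sqrt3\,\OPT_1&&\text{if }K\ge3 .
\end{align*}
\end{theorem}

\begin{proof}
For $c<v$, let $u=u(c)=\E(1-\sum_iY_i(c))_+$ in the original network. By \eqref{eq:opt}, $\OPT_1=\int_0^vu(c)\,dc$.

Let $y_k$ be the sum of the $Y_i(c)$ over group $k$, truncated at $1$. The $y_k$ are independent with mean $1-u$, and in the $K$-fold network $S(c)\le(2-\sum_ky_k)_+$. Given the $y_k$, draw independent Bernoulli variables with means $y_k$, and let $N$ be their sum. Unconditionally, $N$ is binomial with parameters $K$ and $1-u$. By Jensen's inequality,
\[
\psi(c)\le\E(2-N)_+\le
\begin{cases}
3u^2-u^3,&K\ge3,\\
4u^3-2u^4,&K\ge4 .
\end{cases}
\]
For $K\ge3$ we thus have $\sqrt\psi\le\sqrt3\,u$, and Theorem~\ref{thm:main} gives the last two claims.

For $K\ge4$ we show that $g(\psi)\le u$. If $u\le1/2$, then $\psi\le\frac32u^2$, so $g(\psi)\le(\sqrt6/e)u\le u$. If $u\ge1/2$, we use
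\[
g(\psi)\le\sigma+(1-\sigma)(2u^3-u^4).
\]
The right side is convex on $[0,1]$. It is less than $1/2$ at $u=1/2$ and equals $1$ at $u=1$. It is therefore at most $u$ on $[1/2,1]$.
\end{proof}

No number of copies gives a factor below $1$, as is seen when all relays have the same deterministic linear cost. The bounds persist if any further relays join, since this can only decrease $\psi$. In particular, $n\ge4$ independent and identically distributed relays have an equilibrium cost no larger than the optimum for $\lfloor n/4\rfloor$ of them.

The payment bound also relates the two bargaining regimes of \cite{XiaoYeh}. A source with complete information and full bargaining power has expected expense $\OPT_1$. A source with neither, facing three copies of the relays, has expected expense at most $2\sqrt3\,\OPT_1$.

The choice of convex charges matters. Let $C_i(r)=r^2/\theta_i$, with independent types drawn from a common positive density on $[1,2]$, and let $v$ be large. Then $\OPT_1\le1/n$. The linear pricing equilibrium of \cite{XiaoYeh} uses a single relay, so it costs at least $1/2$ for every $K$.

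Unrestricted charges admit the monopolistic equilibria of \cite{XiYeh}. For example, let $v\ge2$, and let two or more relays all have cost $r^2$ and charge $2r-r^2$. A deviating relay can collect at most $r^2$ for carrying $r$, so routing everything through one relay is an equilibrium. Its cost is $1=n\,\OPT_1$ for every $K$.\footnote{The efficiency statement in \cite[Theorem 1]{XiaoYeh} therefore requires some restriction on the charges. We do not use that statement.}

\subsection{Lower Bounds}

We now show that two copies do not suffice, and that the square root in Theorem~\ref{thm:main} is necessary. The examples have a flat source with $v=1$ and four relays with linear costs. A relay is \emph{absent} if its unit cost is $2$. Each of two \emph{strong} relays is absent or has cost $0$. Each of two \emph{weak} relays is absent or has unit cost $W\in(0,1)$, where the random variable $W$ is common to both. Ties are broken in a fixed order: the strong relays, the weak relays, the overflow link.

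\begin{lemma}\label{lem:example}
Let $\mu>0$ and $0<q<1$. Suppose that there are events $E_1,E_2,E_3$ with the following properties.
\begin{enumerate}
\item On $E_1$, the only relay present is a strong one. Each of the two possibilities has probability $\mu/2$.
\item On $E_2$, exactly the two strong relays are present, and $\Pr(E_2)=\frac\mu2(q^{-2}-1)$.
\item On $E_3$, all four relays are present and $W<q$. For $0<p\le q$,
\[
\Pr(E_3,\,W\ge p)\le\frac\mu{2q}\Big(\frac1p-\frac1q\Big).
\]
\end{enumerate}
Then some information structure has an equilibrium with $\PAY\ge\mu/q$ and $\SC\ge\E[W\mathbf 1_{E_3}]$.
\end{lemma}

\begin{proof}
The construction is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:lower}
(a) For $K=1$ and for $K=2$, the ratio $\SC/\OPT_1$ is unbounded over cost distributions, information structures and equilibria. This holds even with a flat source and four relays in total, whose costs are linear and mutually independent.

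(b) For every sufficiently small $\mu>0$, there are networks with $v=1$ and $\psi=\mu$ on $[0,1)$ that have equilibria with, respectively,
\[
\PAY\ge\sqrt{\mu(2-\mu)},\qquad\SC\ge\tfrac1e\sqrt{\mu(2-\mu)} .
\]
Hence the constants $2$ and $2/e$ in Theorem~\ref{thm:main} cannot be lowered below $\sqrt2$ and $\sqrt2/e$.
\end{theorem}

\begin{proof}
(a) Let the original network have one strong relay, absent with probability $\epsilon$, and one independent weak relay, present with probability $1/2$ at cost $W=\sqrt\epsilon/2$. Then $\OPT_1\le\epsilon$.

In the $2$-fold network, let $E_1,E_2,E_3$ be the full events on which the relays listed in Lemma~\ref{lem:example} are the ones present. Then $\mu=\epsilon(1-\epsilon)/2$ and $\Pr(E_2)=\Pr(E_3)=(1-\epsilon)^2/4$. With $q=\sqrt\epsilon$, condition 2 holds. Condition 3 holds because its right side is at least $\mu/(2q^2)=(1-\epsilon)/4$ for $p\le W$. Therefore
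\[
\frac\SC{\OPT_1}\ge\frac{(1-\epsilon)^2}{8\sqrt\epsilon},
\]
which is unbounded as $\epsilon\downarrow0$. For $K=1$, regard the four relays as the original network.

(b) Let $q_*=\sqrt{\mu/(2-\mu)}$. For the first example, take $q=q_*$ and $E_3$ empty. For the second, take $q=eq_*<1$ and
\[
\Pr(E_3,\,W\in dw)=\frac{\mu\,dw}{2qw^2},\qquad q/e^2<w<q .
\]
In both cases the probabilities of the three events sum to $\mu/2+\mu/(2q_*^2)=1$. For $c<1$, $S(c)$ is the indicator of $E_1$, so $\psi(c)=\mu$. In the first example, $\PAY\ge\mu/q_*$. In the second, $\SC\ge\E[W\mathbf 1_{E_3}]=\mu/(eq_*)$.
\end{proof}

The payment example in (b) is that of \cite{BBM21}. The weak relays turn its high prices into a loss of efficiency.

\section{Games with Many Small Relays}

We now compare an equilibrium with the optimum of the same network. As in \cite{XiYeh,XiaoYeh}, we consider concave marginal costs.

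\begin{theorem}\label{thm:large}
Let the source be flat, and let the marginal costs $c_1,\dots,c_n$ be finite, concave and independent. Suppose that some price $\bar p\in(0,v)$ satisfies $\sum_i\E Y_i(\bar p)=1$, and that $Y_i(\bar p)\le\eta\le1/8$ almost surely for all $i$. Then, for every information structure, every Bayesian Nash equilibrium of the convex pricing game satisfies
\[
\frac\SC\OPT\le1+36\eta^{1/3}+\frac{4v}{\bar p}\exp\Big(-\frac{\eta^{-2/3}}{16}\Big).
\]
\end{theorem}

\begin{proof}
Put $\delta=\eta^{1/3}\le1/2$ and $T=\sum_iY_i(\bar p)$. Then $\E T=1$, $\operatorname{Var}T\le\eta$ and $4\eta\le\delta$. By concavity, $c_i(r)/r$ is nonincreasing, so $Y_i(\lambda c)\ge\min\{1,\lambda Y_i(c)\}$ for $\lambda\ge1$. Consequently
\begin{align}
\sum_i\min\{Y_i(\lambda\bar p),\delta\}&\ge\lambda T,&&1\le\lambda\le4,\label{eq:up}\\
\sum_iY_i(\lambda\bar p)&\le\lambda T,&&0<\lambda\le1 .\label{eq:down}
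\end{align}
By \eqref{eq:opt} and \eqref{eq:down}, $\OPT\ge\int_0^{\bar p}(1-c/\bar p)\,dc=\bar p/2$.

We first bound the expense. Let
\[
\phi(c)=\Pr\Big(\sum_i\min\{Y_i(c),\delta\}<1+\delta\Big),
\]
which is nonincreasing in $c$. Since $R\le1$, Lemmas~\ref{lem:count}(b) and~\ref{lem:cut} give \eqref{eq:hyp}. Apply Lemma~\ref{lem:ode} with $s=1$. Its integrand is at most $1$ by the weighted arithmetic--geometric mean inequality, and at most $2\phi^{\delta/2}$ because $1-\alpha\ge\delta/2$. For $0\le t\le2$, \eqref{eq:up} and the Chernoff bound give
\[
\phi((1+\delta+t)\bar p)\le\Pr(T\le1-t/4)\le e^{-t^2/(32\eta)} .
\]
Write $\zeta=e^{-1/(16\delta^2)}$, and use the bound for $t=2$ at all higher cost levels. Then
\begin{align*}
\PAY&\le(1+\delta)\bar p+2\bar p\int_0^\infty e^{-t^2/(64\delta^2)}dt+2v\zeta\\
&\le(1+16\delta)\bar p+2v\zeta .
\end{align*}

We next bound the profits. Let $p=(1-\delta)\bar p$, and let $G$ be the event $\sum_iY_i(p)<1$. By \eqref{eq:down} and Chebyshev's inequality,
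\[
\Pr(G^c)\le\Pr(T\ge1+\delta)\le\eta/\delta^2=\delta .
\]
By Lemma~\ref{lem:dev}, units sold at prices up to $p$ have cost at most $p$. On $G$ they total less than $1$, so $R(p)>0$. Everything offered at prices up to $p$ is then sold, and so $X_i(p)\le Y_i(p)$ for all $i$. Thus, on $G$, every unit $r\le Y_i(p)$ of relay $i$ is safe at $p$. Lemma~\ref{lem:dev} with $\beta\equiv p$, together with \eqref{eq:opt}, gives
\begin{align*}
\sum_iU_i&\ge\E\Big[\mathbf 1_G\int_0^p\sum_iY_i(c)\,dc\Big]\\
&\ge p\Pr(G)-\OPT\ge(1-2\delta)\bar p-\OPT .
\end{align*}
By \eqref{eq:sc}, $\SC\le\OPT+18\delta\bar p+2v\zeta$. Dividing by $\OPT\ge\bar p/2$ proves the theorem.
\end{proof}

For example, let $C_i(r)=r^2/\theta_i$, with independent types in a fixed interval $[\underline\theta,\overline\theta]\subset(0,\infty)$, and fix $v$. The types need not be identically distributed. For large $n$ we may take $\bar p=2/\sum_i\E\theta_i$ and $\eta=\overline\theta/(n\underline\theta)$. The price of anarchy is then $1+O(n^{-1/3})$. By contrast, sending all the traffic through one relay costs at least $n\underline\theta/\overline\theta$ times the optimum.

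\section{Conclusion}

We bounded the cost of convex pricing in parallel relay networks without computing the equilibria, for relays that know their own costs and a source with bounded marginal utility. The bound depends on the prior only through the expected shortfall from twice the demand. For a flat source, four independent copies of the relays do at least as well as a fully informed planner with one copy, three copies come within a factor $1.28$, and two copies give no guarantee.

We have not determined whether the factor for three copies is exactly $1$. Also, our example for two copies gives the relays signals beyond their own costs. Whether two copies suffice when the costs are independent and each relay observes only its own remains open.

\section{Appendix}

\emph{Proof of Lemma~\ref{lem:example}:}
All relays learn whether $E=E_1\cup E_2\cup E_3$ has occurred, and all post constant prices. Outside $E$, all costs are revealed. The first relay present in the tie-breaking order, if there is one, posts the smaller of $1$ and the lowest cost of the other relays. The others post their costs. This is the usual Bertrand equilibrium.

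On $E$, the weak relays and the absent relays post their costs. An absent relay cannot make a profit, since its cost exceeds $v$. A weak relay that is present cannot make a profit either, since the other weak relay posts $W$.

On $E$, each strong relay that is present learns, besides its cost, only a recommended price, which it posts. Let $\nu$ be the measure on $[q,1]$ with density $\mu/x^2$ and an atom $\mu$ at $1$. Thus $\nu([p,1])=\mu/p$ for $q\le p\le1$. The recommendations are as follows.
\begin{itemize}
\item On $E_1$, the recommended price is $1$.
\item On $E_2$, draw $L\in(q,1)$ with $\Pr(E_2,L\in d\ell)=\mu\ell^{-3}d\ell$. This has the required total mass. A uniformly chosen strong relay is recommended $L$. The other receives a draw from $\nu$ conditioned on $(L,1]$.
\item On $E_3$, the two strong relays receive independent draws from $(q/\mu)\nu$.
\end{itemize}

Fix a strong relay. The probability that it is recommended a price in $dx$ and wins is $\nu(dx)/(2x)$, including at the atom $x=1$. Following the recommendation therefore earns $\nu(dx)/2$. We compare this with posting another price $p\in(0,1]$, counting all ties as wins.

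Suppose that $p\le x$. The relay gains the states of $E_2$ in which its rival was recommended a price in $[p,x)$. Their probability is
\[
\int_{\max\{p,q\}}^x\frac\mu{2\ell^3}\,\frac{\ell\,\nu(dx)}\mu\,d\ell
=\frac{\nu(dx)}2\Big(\frac1{\max\{p,q\}}-\frac1x\Big).
\]
It also gains the states of $E_3$ with $W\ge p$. By condition 3, their probability is at most
\[
\frac{\nu(dx)}2\Big(\frac1p-\frac1q\Big)_+ .
\]
Its total probability of winning is thus at most $\nu(dx)/(2p)$, and its revenue is at most $\nu(dx)/2$.

Suppose that $p>x$. The relay can now win only on $E_2$, when $L=x$ and its rival's price is at least $p$. Given that it was recommended $L=x$, the latter event has probability $(\mu/p)/(\mu/x)=x/p$. Its revenue is again at most $\nu(dx)/2$.

The price $0$ and prices above $1$ earn nothing. Finally, all rivals post constant prices, so under any price function $b$, unit $r$ is sold only if $b(r)$ is at most $1$ and at most the lowest rival price. The bounds above then apply to each unit separately, and no nonconstant price function does better. The profile is therefore an equilibrium.

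On $E$, the strong relays together receive $\nu([q,1])=\mu/q$ in expectation. On $E_3$, both post at least $q>W$, so a weak relay carries all the traffic at cost $W$. \hfill$\square$

\end{document}
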